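\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\bK}{\boldsymbol K}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Liquidation with Signals and Strongly Convex Frictions: the Sharp Simulation Exponent}
\author{Claude}
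\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal liquidation with a nonnegative definite Volterra propagator, strictly positive temporary impact, and an additional convex cost or constraint on the trading rate, such as a bid-ask spread. The observed signal may be path dependent and driven by any number of factors. Its law is accessed only through a simulator, each call to which counts as one operation. For bounded trading rates and a propagator dominated by a multiple of $(t-s)^{-\beta}$, $\beta<1$, we compute the optimal rate at a given time with root mean square error $\eps$ in $O(\eps^{-2-\delta})$ operations, for every $\delta>0$. There is no restriction on the horizon or on the strength of the impact. If the derivatives of the propagator obey the corresponding bounds, an $\eps$-optimal strategy is obtained by applying a one-period rule to a marginal cost whose updates take $O(\eps^{-\gamma-\delta})$ operations in total, where $\gamma=\max\{2,1/(2-2\beta)\}$. For every power-law propagator we prove that the exponent $\gamma$ is optimal in the worst case over signal laws, even in the linear-quadratic model. The upper bounds come from a multilevel scheme that solves every stable stochastic Fredholm equation with such a kernel and a bounded Lipschitz nonlinearity. Our constants do not depend on the law of the signal, but they are very large.
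\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2020):] 93E20, 65C05, 65Y20, 91G60
\item[JEL Classification:] C61, C63, G11
\item[Keywords:] optimal liquidation, propagator models, predictive signals, transaction costs, stochastic Fredholm equations, curse of dimensionality
\end{description}

\section{Introduction}

A trade moves the price against the trader, and the displacement fades slowly. In the propagator model \cite{BGPW,Gatheral}, selling at rate $u$ lowers the price at time $t$ by
\[
Z^u_t=\int_0^tG(t,s)u_s\,ds,
\]
where empirical studies point to a power law $G(t,s)\approx(t-s)^{-\beta}$ with $0<\beta<1$. A trader who has a price predictor must weigh the gain from acting on it against the effect of her trades on all later prices. Since the model remembers the whole trading history, the resulting control problem is infinite dimensional.

The problem without signals was solved by Gatheral, Schied and Slynko \cite{GSS}. Signals were combined with transient impact by Lehalle and Neuman \cite{LN}, and Neuman and Vo\ss{} \cite{NV} found the optimal adaptive strategy for exponential decay. Abi Jaber and Neuman \cite{AN} solved the problem for a general square-integrable propagator and a progressively measurable signal, and their solution was extended to games \cite{ANV} and to cross-impact \cite{ANT}. In these solutions the signal enters only through conditional expectations of future prices. Monte Carlo simulation gives such an expectation with error $\eps$ from about $\eps^{-2}$ scenarios, however many factors drive the signal and however long its memory is.

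This reduction depends on the cost being quadratic. With a bid-ask spread, a participation limit or a ban on purchases, the optimal rate solves a nonlinear stochastic Fredholm equation
\begin{equation}\label{eq:intro}
u_t=\Phi_t\Big(\int_0^TK(t,s)\,\E_t[u_s]\,ds\Big),\qquad 0\le t\le T.
\end{equation}
Here $\E_t$ is the conditional expectation at time $t$, and $\Phi_t$ is the solution of a one-period problem; for a spread it is a soft threshold. The rate $u_t$ depends on the expectation of later rates, each of which is a nonlinear function of further expectations and of $u_t$ itself. The expectations are thus nested to infinite depth, in both directions of time. Existing methods for constrained or nonlinear propagator models \cite{ADP,ABDNT,DOS} estimate them by regression on a chosen set of state variables. To our knowledge, no bound on their total cost is known that is uniform over signal laws. The convergence result in \cite[Proposition 2.16]{ABDNT} also requires the temporary impact to be large relative to the horizon and the kernel.

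The aim of this paper is to determine how much harder the problem becomes once it is no longer quadratic. We find that the exponent of its simulation cost does not change. We assume that the temporary impact is strictly positive, that the other frictions are convex functions of the current rate, that the rate is bounded, and that $G$ is nonnegative definite with $|G(t,s)|\le C(t-s)^{-\beta}$. The trader observes her signal and can simulate continuations of the market history. We prove the following results, for every $\delta>0$.
\begin{enumerate}
\item The optimal rate at any given time can be computed with root mean square error $\eps$ in $O(\eps^{-2-\delta})$ operations (Theorem \ref{thm:general}). This holds more generally for every equation \eqref{eq:intro} with such a kernel bound and a bounded Lipschitz $\Phi$, provided that its solutions are Lipschitz in the initial data.
\item If the derivatives of $G$ are $O((t-s)^{-1-\beta})$, an $\eps$-optimal strategy is obtained by applying $\Phi_t$ to a piecewise constant marginal cost. Its updates over the whole horizon take $O(\eps^{-\gamma(\beta)-\delta})$ operations, where
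\begin{equation}\label{eq:gamma}
\gamma(\beta):=\max\Big\{2,\frac1{2(1-\beta)}\Big\}
\end{equation}
(Theorem \ref{thm:upper}). The bound on the rate can be dropped if the signal has bounded moments of all orders (Corollary \ref{cor:nocap}).
\item For every power-law propagator, any method that is $\eps$-optimal for all bounded signals needs at least $c\,\eps^{-\gamma(\beta)}$ simulated scenarios, even if the cost is quadratic (Theorem \ref{thm:lower}).
\end{enumerate}
In particular the exponent is $2$ for $\beta\le3/4$, which includes the power laws treated in \cite{AN}. In this range, trading within $\eps$ of the optimum has the same exponent as estimating a single expectation within $\eps$.

Our method starts from an observation in \cite{AN}: past trades affect the future only through a forward curve of impact. Picard iteration for \eqref{eq:intro} can diverge, since errors circulate between past and future. We therefore freeze the estimated past as a forward curve whenever the iteration looks ahead, and restart the equation from that curve. The restart times can only increase, and this gives convergence faster than any geometric rate on every horizon. The curves are stored as short random lists of fictitious trades, so that their infinite dimension does not affect the exponent.

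Several ingredients are taken from earlier work. The sampling follows the multilevel method of Heinrich \cite{Heinrich} and Giles \cite{Giles}, in the recursive form known as multilevel Picard approximation \cite{EHJK,HJKNW}. That method attains the cost $\eps^{-2-\delta}$ for semilinear heat equations, in which the forward process does not depend on the solution. For coupled forward-backward equations, the idea of iterating on a function of the current state appears in Bender and Zhang \cite{BZ}, and recursive restarts appear in Chassagneux, Crisan and Delarue \cite{CCD}; see \cite{BF} for a recent approach by neural networks. Our compression of curves is Maurey's sampling argument \cite{Pisier}, and the lower bound follows Assouad's method \cite{Tsybakov}. The contributions here are the restarted two-sided recursion, the weighted estimate that proves its convergence, and the exponent \eqref{eq:gamma}.

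Our results are also related to multistage stochastic programming. There the size of a scenario tree grows like a power of $1/\eps$ whose exponent is proportional to the number of stages \cite{SN}. Zhang and Jaillet \cite{ZJ} and Cetin, Chen and Goldberg \cite{CCG} compute decisions only along the realized history, using a simulator as we do. Their general bounds avoid exponential growth in the horizon but are exponential in a power of $1/\eps$. \c Sen, Hu and Kuhn \cite{SHK} set the goal of an exponent that is independent of the number of stages, and pursue it for nested compositions with a single decision. The models in these papers are not special cases of ours. For the present class, which has a continuum of stages, we obtain such an exponent and show that it is the best possible.

We stress that these are complexity theorems. The constants that we prove are far too large to serve as practical guarantees. We do not treat zero temporary impact, hard constraints on the inventory, or concave transient impact.

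\paragraph{Organization of the paper.} Section \ref{sec:setup} describes the model and Section \ref{sec:trans} reduces it to \eqref{eq:intro}. The main results are stated in Section \ref{sec:results}, and the scheme is given in Section \ref{sec:scheme}. The three theorems are proved in Sections \ref{sec:pf-general}--\ref{sec:pf-lower}. Section \ref{sec:lemmas} contains the proofs of the auxiliary lemmas.

\section{Model setup and problem formulation}\label{sec:setup}

Fix $T>0$ and a Polish space $\mathcal X$. The trader's information is a c\`adl\`ag path $\omega\in\Omega:=D([0,T];\mathcal X)$ with an arbitrary law $\P$. We write $\omega^t:=\omega(\cdot\wedge t)$ and $\F_t:=\sigma(\omega^t)$, so that a progressively measurable process is a Borel function of $(t,\omega^t)$. The symbol $|\cdot|$ denotes the Euclidean norm or the operator norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

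There are $d$ assets. Their unaffected price $P$ is progressively measurable, with $\E[\int_0^T|P_t|^2dt+|P_T|^2]<\infty$. The trader chooses her selling rate in the Hilbert space
\[
\A:=\Big\{u\ \text{progressively measurable, $\R^d$-valued}:\ \|u\|_\A^2:=\E\int_0^T|u_t|^2dt<\infty\Big\}.
\]
Her inventory is $Q^u_t:=q-\int_0^tu_s\,ds$, and her transient impact is $Z^u_t:=\int_0^tG(t,s)u_s\,ds$.

\begin{definition}[Admissible kernels]\label{def:kernel}
Let $\beta\in[0,1)$. A Borel kernel $G:[0,T]^2\to\R^{d\times d}$ that vanishes for $s\ge t$ belongs to $\mathcal G_\beta$ if $|G(t,s)|\le C_G(t-s)^{-\beta}$ for $s<t$ and some constant $C_G>0$, and if it is nonnegative definite:
\begin{equation}\label{eq:nnd}
\int_0^T\!\!\int_0^Tf(t)\cdot G(t,s)f(s)\,ds\,dt\ge0,\qquad f\in L^2([0,T];\R^d).
\end{equation}
It is \emph{regular} if it is also locally Lipschitz on $\{s<t\}$, with $|\partial_tG|+|\partial_sG|\le C_G(t-s)^{-1-\beta}$ almost everywhere.
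\end{definition}

\begin{definition}[Admissible frictions]\label{def:friction}
Let $\lambda>0$. A \emph{friction} is a progressively measurable normal integrand $c_t(\omega,v)\in[0,\infty]$, $v\in\R^d$, such that $c_t(0)=0$ and $v\mapsto c_t(v)-\lambda|v|^2$ is convex and lower semicontinuous. It has \emph{cap} $R>0$ if $c_t(v)=\infty$ whenever $|v|>R$.
\end{definition}

Given $\phi,\varrho\ge0$, the trader maximizes over $u\in\A$ the functional
\begin{equation}\label{eq:J}
J(u):=\E\Big[\int_0^T\big((P_t-Z^u_t)\cdot u_t-c_t(u_t)\big)dt+Q^u_T\cdot P_T-\phi\int_0^T|Q^u_t|^2dt-\varrho|Q^u_T|^2\Big],
\end{equation}
which takes values in $[-\infty,\infty)$. For $d=1$ and $c_t(v)=\lambda v^2$ this is the functional of \cite{AN}, with no initial price distortion. A \emph{randomized} strategy also depends on random numbers independent of $\omega$. Expectations, norms and $J$ then include the average over these numbers.

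\begin{example}
The power law $(t-s)^{-\beta}$ is a regular kernel in $\mathcal G_\beta$ for every $\beta<1$. Exponential kernels and shifted power laws are regular kernels in $\mathcal G_0$. All of them satisfy \eqref{eq:nnd} because they are mixtures of exponentials. For $d=1$, a typical friction is
\[
c_t(v)=\lambda_tv^2+\sigma_t|v|+\sigma'_t|v|^{3/2}\quad\text{for }v\in[\underline v_t,\overline v_t],\qquad c_t(v)=\infty\quad\text{otherwise},
\]
with progressively measurable $\lambda_t\ge\lambda$, $\sigma_t,\sigma'_t\ge0$ and $-R\le\underline v_t\le0\le\overline v_t\le R$. It models stochastic temporary impact, a stochastic spread, square-root slippage and participation limits. The choice $\underline v=0$ forbids purchases.
\end{example}

The law $\P$ is available only in the following form.

\begin{definition}[Simulator]\label{def:sim}
A \emph{simulator} is a Borel map $\mathsf S:[0,T]\times\Omega\times[0,1]\to\Omega$ such that, for every $t$, the path $\mathsf S(t,\omega,\xi)$ depends on $\omega$ only through $\omega^t$, coincides with $\omega$ on $[0,t]$, and has law $\P$ when $\omega$ has law $\P$ and $\xi$ is independent and uniform. A \emph{call} with input $(t,\omega)$ returns the scenario $\mathsf S(t,\omega,\xi)$ for a fresh, unobserved $\xi$.
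\end{definition}

It follows from the definition that $\E_t[Y](\omega):=\int_0^1Y(\mathsf S(t,\omega,\xi))\,d\xi$ is a version of $\E[Y|\F_t]$, jointly measurable in $(t,\omega)$. We use this version throughout.

\section{Transformation of the performance functional}\label{sec:trans}

Define
\begin{align}
\alpha_t&:=P_t-\E_t[P_T]+2\big(\varrho+\phi(T-t)\big)q,\label{eq:alpha}\\
K(t,s)&:=G(t,s)+G(s,t)^\top+2\big(\varrho+\phi(T-t\vee s)\big)I_d,\label{eq:K}
\end{align}
and $(\bK u)_t:=\int_0^TK(t,s)\E_t[u_s]\,ds$. Expanding the inventory penalties and using the tower property gives
\begin{equation}\label{eq:J2}
J(u)=J(0)+\E\int_0^T\big(\alpha_t\cdot u_t-c_t(u_t)\big)dt-\tfrac12\langle u,\bK u\rangle_\A .
\end{equation}
For $G\in\mathcal G_\beta$ the kernel $K$ is nonnegative definite, and for some $\kappa_0>0$,
\begin{equation}\label{eq:Kbound}
|K(t,s)|\le k(|t-s|),\qquad k(\tau):=\kappa_0\tau^{-\beta}.
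\end{equation}
We set $\kappa:=\int_0^Tk(\tau)\,d\tau$. By Schur's test, $\bK$ has norm at most $2\kappa$ on $\A$.

The best response to a marginal cost $z\in\R^d$ is
\begin{equation}\label{eq:Phi}
\Phi_t(z):=\operatorname*{arg\,max}_{v\in\R^d}\big\{(\alpha_t-z)\cdot v-c_t(v)\big\}.
\end{equation}
We assume that the trader can evaluate $\Phi_t(\omega,z)$ on any given history. In particular she knows her current signal $\alpha_t$. For one asset with a spread and a cap, $\Phi_t(z)$ is the projection of $\operatorname{sign}(\alpha_t-z)(|\alpha_t-z|-\sigma_t)^+/(2\lambda)$ onto $[-R,R]$. In general $\Phi_t(\alpha_t)=0$, and strong convexity gives, with $L:=1/(2\lambda)$,
\begin{equation}\label{eq:coco}
|\Phi_t(z)-\Phi_t(z')|^2\le-L\,\big(\Phi_t(z)-\Phi_t(z')\big)\cdot(z-z').
\end{equation}
If the friction has cap $R$, it follows that
\begin{equation}\label{eq:Phibound}
|\Phi_t(z)-\Phi_t(z')|\le L|z-z'|,\qquad|\Phi_t(z)|\le R .
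\end{equation}
The first order condition for \eqref{eq:J2} is
\begin{equation}\label{eq:main}
u_t=\Phi_t(z_t),\qquad z_t=\int_0^TK(t,s)\,\E_t[u_s]\,ds .
\end{equation}

\begin{lemma}\label{lem:verif}
Let $G\in\mathcal G_\beta$, let $c$ be a friction, and let $u^*\in\A$ solve \eqref{eq:main}, with $z:=\bK u^*$. Then
\begin{equation}\label{eq:loss-low}
J(u^*)-J(u)\ge\lambda\|u-u^*\|_\A^2,\qquad u\in\A .
\end{equation}
If $\hat z\in\A$ and $\hat u_t=\Phi_t(\hat z_t)$, then
\begin{equation}\label{eq:loss-up}
J(u^*)-J(\hat u)\le(L+\kappa L^2)\|\hat z-z\|_\A^2 .
\end{equation}
Both inequalities extend to randomized strategies.
\end{lemma}

We will solve \eqref{eq:main} for more general data than \eqref{eq:K} and \eqref{eq:Phi}. Let $K$ be any Borel kernel satisfying \eqref{eq:Kbound}, and let $\Phi$ be any progressively measurable map satisfying \eqref{eq:Phibound}. An \emph{initial curve at time $t$} is a bounded $\mathcal B([t,T])\otimes\F_t$-measurable map $x$ with values in $\R^d$. It plays the role of the adjusted forward process of \cite{AN}. The equation restarted from $(t,x)$ is
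\begin{equation}\label{eq:restart}
u_s=\Phi_s(z_s),\qquad z_s=x(s)+\int_t^TK(s,r)\,\E_s[u_r]\,dr,\qquad t\le s\le T,
\end{equation}
where $u$ is progressively measurable and the equalities hold $ds\otimes\P$-almost everywhere.

\begin{definition}[Stability]\label{def:stable}
The pair $(K,\Phi)$ is \emph{$\Lambda$-stable} if \eqref{eq:restart} has a solution for every $t$ and every initial curve, and any solutions $u,u'$ with initial curves $x,x'$ satisfy
\[
\E\int_t^T|u_s-u'_s|^2ds\le\Lambda^2\,\E\int_t^T|x(s)-x'(s)|^2ds .
\]
\end{definition}

\begin{lemma}\label{lem:stable}
Assume \eqref{eq:Kbound}, \eqref{eq:coco} and \eqref{eq:Phibound}. If $K$ is nonnegative definite, not necessarily symmetric, then $(K,\Phi)$ is $L$-stable.
\end{lemma}

Lemmas \ref{lem:verif} and \ref{lem:stable} are proved in Section \ref{sec:lemmas}. Together they show that, for a friction with a cap, \eqref{eq:J} has a unique maximizer $u^*$, which is the solution of \eqref{eq:main}.

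\section{Main Results}\label{sec:results}

Each of the following counts as one \emph{operation}: a call to the simulator, an evaluation of $\Phi$ or of a product $K(t,s)v$, the draw of a uniform random number, a memory access, and an arithmetic operation on real numbers or vectors in $\R^d$ (including comparisons, norms, powers and integer parts). All our bounds on the number of operations hold surely.

\subsection{Stable stochastic Fredholm equations}

\begin{theorem}\label{thm:general}
Let $(K,\Phi)$ satisfy \eqref{eq:Kbound} and \eqref{eq:Phibound} and be $\Lambda$-stable, and let $u$ solve \eqref{eq:main}. For every $\delta>0$ there is a constant $C$, depending only on $\delta,\beta,\kappa_0,T,L,\Lambda$, such that the following holds for all $\eps\in(0,1]$ and $t\in[0,T]$.
\begin{itemize}
\item[(i)] Given $\omega^t$, one can compute in at most $C\eps^{-2-\delta}$ operations a random vector $\hat u_t$ with $\|\hat u_t-u_t\|_2\le R\eps$.
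\item[(ii)] Let $\pi$ be a probability density on $[0,T]$, and let $F$ be a Borel matrix function with $|F|\le\pi$. Count a draw from $\pi$ and a multiplication by $F(r)/\pi(r)$ as operations. Then $\int_0^TF(r)\E_t[u_r]\,dr$ can be computed from $\omega^t$ with the same bounds on the error and the cost.
\end{itemize}
In particular, these conclusions hold for the optimal rate $u^*$ whenever $G\in\mathcal G_\beta$ and the friction has cap $R$.
\end{theorem}

Here and below, the value of a solution at a fixed time is the one given by the right-hand sides in \eqref{eq:main} or \eqref{eq:restart}. The proof of Theorem \ref{thm:general} is given in Section \ref{sec:pf-general}. Note that $C$ does not depend on $\P$, $\mathcal X$ or $d$, and that the product $\kappa L$, which measures the strength of the coupling, is arbitrary.

\begin{remark}
By Lemma \ref{lem:stable}, Theorem \ref{thm:general} also applies to the first order conditions of the following models, with capped rates.
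\begin{enumerate}
\item \emph{Stochastic transient impact.} Let the impact be $b_t\int_0^tG(t,s)b_su_s\,ds$, with $b$ scalar, bounded and progressively measurable. Take $(u,bu)$ as the control, and let the friction be infinite off the subspace $\{(v,b_tv):v\in\R^d\}$.
\item \emph{Non-quadratic inventory risk.} Subtract $\E\int_0^Tf_t(Q^u_t)\,dt$ from \eqref{eq:J}, where $f_t$ is progressively measurable and convex, with a uniformly bounded and Lipschitz gradient. Add the unknown $y_t=-\nabla f_t(q+z'_t)$, where $z'_t=-\int_0^tu_s\,ds$, and add $\int_t^T\E_t[y_s]\,ds$ to $z_t$. The new part of the kernel is skew-symmetric, and \eqref{eq:coco} holds with a larger $L$ because Lipschitz gradients of convex functions are cocoercive \cite{BC}.
\item \emph{Games.} Let $d$ traders in one asset have common information and individual frictions, and let the transient impact be generated by their average rate. The conditions for an open-loop Nash equilibrium form a system \eqref{eq:main}. Its kernel is $d^{-1}(G(t,s)\one\one^\top+G(s,t)I_d)$ plus the inventory terms, and it is nonnegative definite.
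\end{enumerate}
\end{remark}

\subsection{Solution to the liquidation problem}

We now count the work over the whole trading period. The trader maintains an estimate $\hat z$ of her marginal cost and updates it on a finite set of dates. Between these dates she applies the one-period rule \eqref{eq:Phi} to her current signal, which involves no simulation and is not counted. Recall that $\gamma(\beta)$ was defined in \eqref{eq:gamma}.

\begin{theorem}\label{thm:upper}
Let $G\in\mathcal G_\beta$ be regular and let the friction have cap $R$. For every $\delta>0$ there is a constant $C$, depending only on $\delta,\beta,C_G,T,\lambda,\phi,\varrho$, with the following property. For every $\eps\in(0,R^2]$ there is a randomized adapted process $\hat z$, constant between finitely many deterministic dates, such that the strategy $\hat u_t:=\Phi_t(\hat z_t)$ satisfies
\[
J(\hat u)\ge\sup_{u\in\A}J(u)-\eps,
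\]
and all updates of $\hat z$ on $[0,T]$ together take at most $C(R^2/\eps)^{\gamma(\beta)+\delta}$ operations.
\end{theorem}

Since $\hat u_t$ is a value of $\Phi_t$, it satisfies all constraints on the rate exactly.

\begin{corollary}\label{cor:nocap}
Let $G\in\mathcal G_\beta$ be regular, let $c$ be any friction, and assume that $\sup_t\|\alpha_t\|_p<\infty$ for every $p<\infty$. Then for $\delta>0$ and $\eps\in(0,1]$, the strategy of Theorem \ref{thm:upper}, formed with a suitable artificial cap in \eqref{eq:Phi}, is $\eps$-optimal for the original problem and takes at most $C\eps^{-\gamma(\beta)-\delta}$ operations. The constant now also depends on the moment bounds.
\end{corollary}

Theorem \ref{thm:upper} and Corollary \ref{cor:nocap} are proved in Section \ref{sec:pf-upper}.

\subsection{Optimality of the exponent}

By a \emph{method with $N$ scenarios} we mean any measurable rule of the following kind, which does not depend on $\P$. It draws a private seed and makes at most $N$ calls to the simulator, at times and with inputs of its choice. The decision to call at time $t$, the input of the call, and the trading rate at time $t$ are determined by the seed, by $\omega^t$, and by the scenarios received so far. All other computations are free.

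\begin{theorem}\label{thm:lower}
Let $d=1$, $c_t(v)=\lambda v^2$ and $G(t,s)=g\,(t-s)^{-\beta}\one_{\{s<t\}}$, where $\lambda,g>0$ and $\beta\in(0,1)$. There are constants $c_*,R_0>0$, depending only on $\beta,g,T,\lambda,\phi,\varrho,q$, with the following property. For every $N\ge1$ there are a finite set $\mathcal X$, a price process with $|P|\le1$, and a finite family of laws with simulators, such that:
\begin{itemize}
\item[(i)] under each law, $P_T=0$ and the optimal rate satisfies $|u^*|\le R_0$;
\item[(ii)] for every method with $N$ scenarios, its strategy $\hat u$ satisfies, under at least one of the laws,
\[
J(u^*)-J(\hat u)\ge c_*N^{-1/\gamma(\beta)} .
\]
\end{itemize}
The same holds if a cap $R\ge R_0$ is imposed.
\end{theorem}

The proof of Theorem \ref{thm:lower} is given in Section \ref{sec:pf-lower}. By (i), the map $\Phi$ is the same under all these laws, and Theorem \ref{thm:upper} applies to them with one constant. Hence its exponent $\gamma(\beta)$ cannot be lowered for any power-law propagator.

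\begin{remark}
The threshold $\beta=3/4$ has a simple origin. Trades at distance about $h$ from the present contribute about $h^{1-\beta}$ to the marginal cost. The proofs show that tracking this contribution within $\sqrt\eps$ over the whole horizon takes about $h^{3-4\beta}\eps^{-2}$ scenarios, as long as $h^{1-\beta}\ge\sqrt\eps$. The longest time scale dominates when $\beta<3/4$, and the shortest one dominates when $\beta>3/4$.
\end{remark}

\section{The numerical scheme}\label{sec:scheme}

In this section and the next, $(K,\Phi)$ is as in Theorem \ref{thm:general}.

\subsection{Ledgers}

A \emph{ledger at time $t$} is a finite list $\mu=((r_i,v_i))_i$ with $0\le r_i<t$ and $v_i\in\R^d$. Its curve and its mass are
\[
x_\mu(r):=\sum_iK(r,r_i)v_i\quad(t\le r\le T),\qquad|\mu|_t:=\sum_ik(t-r_i)|v_i| .
\]
Since $k$ is nonincreasing, $|x_\mu(r)|\le|\mu|_t$, and $\mu$ is also a ledger at any time $s\ge t$, with $|\mu|_s\le|\mu|_t$.

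To \emph{compress} $\mu$ to size $N$, draw $N$ independent indices with probabilities $p_i:=k(t-r_i)|v_i|/|\mu|_t$, and for each drawn index $i$ list the entry $(r_i,v_i/(Np_i))$. If $|\mu|_t=0$, return the empty ledger. The resulting ledger $\mu'$ satisfies
\begin{equation}\label{eq:compress}
|\mu'|_t=|\mu|_t,\qquad\E\big[|x_{\mu'}(r)-x_\mu(r)|^2\,\big|\,\mu\big]\le\frac{|\mu|_t^2}N,\quad t\le r\le T.
\end{equation}
Indeed, $x_{\mu'}(r)$ is the average of $N$ independent vectors with mean $x_\mu(r)$ and norm at most $|\mu|_t$. Ledgers are passed by reference and stored with an alias table for $(p_i)$. The table is built in linear time and gives each draw in constant time \cite{Vose}.

\subsection{The recursion}

Fix an integer $M>9$. For $0\le t\le s\le T$, a ledger $\mu$ at time $t$ and a path $\omega$, we define a random vector $\hat u_n(t,\mu;s,\omega)$. It estimates the value at time $s$ of the solution restarted from $(t,x_\mu)$. Set $\hat u_0:=0$ and $\Delta_l:=\hat u_l-\hat u_{l-1}$. Every evaluation uses fresh random numbers. A \emph{lag} is a draw from the density $k/\kappa$ on $(0,T]$, that is, $T\xi^{1/(1-\beta)}$ with $\xi$ uniform on $(0,1]$. For $n\ge1$, the vector $\hat u_n(t,\mu;s,\omega)$ is computed as follows.

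\paragraph{Step 1. Estimate the past.} Let $\nu$ be a compression of $\mu$ to size $M^n$. For each $l=1,\dots,n-1$, repeat $M^{n-l}$ times: draw a lag $\tau$, set $r=s-\tau$, and if $r\ge t$ append to $\nu$ the entry
\[
\Big(r,\ \frac{\kappa}{M^{n-l}k(\tau)}\,\Delta_l(t,\mu;r,\omega)\Big).
\]
From now on $\nu$ is regarded as a ledger at time $s$.

\paragraph{Step 2. Restart and estimate the future.} Set $y=0$. For each $l=1,\dots,n-1$, repeat $M^{n-l}$ times: draw a lag $\tau$ and a scenario $\omega'=\mathsf S(s,\omega,\xi)$, set $r=s+\tau$, and if $r\le T$ add to $y$ the vector
\[
\frac{\kappa}{M^{n-l}k(\tau)}\,K(s,r)\,\Delta_l(s,\nu;r,\omega').
\]

\paragraph{Step 3. Respond.} Return $\hat u_n(t,\mu;s,\omega):=\Phi_s(\omega,x_\nu(s)+y)$.

\medskip
The essential point is that the evaluations in Step 2 start from $(s,\nu)$, whereas those in Step 1 keep $(t,\mu)$. By induction, the output is a Borel function of $(t,\mu,s,\omega^s)$ and of the random numbers. Since $|\Delta_l|\le2R$, we have
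\begin{equation}\label{eq:mass}
|\nu|_s\le|\mu|_t+2(n-1)\kappa R .
\end{equation}

\begin{lemma}\label{lem:cost}
One evaluation of $\hat u_n$ takes at most $c_0(4M)^n$ operations, where $c_0$ is an absolute constant.
\end{lemma}

\begin{proof}
The ledger $\nu$ has at most $2M^n$ entries, whatever the size of $\mu$. Hence the worst-case cost $C_n$ satisfies $C_0=0$ and
\[
C_n\le c_0M^n+2\sum_{l=1}^{n-1}M^{n-l}(C_l+C_{l-1}).
\]
It follows that $M^{-n}C_n\le c_0+3\sum_{l=1}^{n-1}M^{-l}C_l$, and by induction $M^{-n}C_n\le c_04^{n-1}$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{sec:pf-general}

\subsection{The restarted equation}

The curves produced by the scheme depend on $\omega^t$ and on a \emph{seed} $\zeta$, a sequence of uniform variables independent of $\omega$. Let $x(s,\omega^t,\zeta)$ be bounded and Borel. The map $\zeta\mapsto x(\cdot,\cdot,\zeta)$ is Borel into the separable space $L^2([t,T]\times\Omega)$, and the solution map is Lipschitz by Definition \ref{def:stable}. The solutions of \eqref{eq:restart} for the individual seeds therefore have a jointly measurable version. We insert it in the formula for $z_s$, with $\E_s$ acting on $\omega$ only, and then put $u_s=\Phi_s(z_s)$. This gives bounded processes $(u^{t,x},z^{t,x})$ that satisfy \eqref{eq:restart} almost surely for \emph{every} $s\in[t,T]$.

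For $s\in[t,T]$, define the curve at time $s$ by
\begin{equation}\label{eq:xs}
x_s(r'):=x(r')+\int_t^sK(r',r)u^{t,x}_r\,dr,\qquad s\le r'\le T .
\end{equation}
The restriction of $u^{t,x}$ to $[s,T]$ solves the equation restarted from $(s,x_s)$. By uniqueness,
\begin{equation}\label{eq:flow}
z^{t,x}_s=z^{s,x_s}_s\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{lem:sup}
There is $\Lambda_1\ge1$, depending only on $k,T,L,\Lambda$, such that for all $t$ and all bounded curves $x,x'$ as above,
\[
\sup_{s\in[t,T]}\|z^{t,x}_s-z^{t,x'}_s\|_2\le\Lambda_1\sup_{s\in[t,T]}\|x(s)-x'(s)\|_2 .
\]
\end{lemma}

\begin{proof}
Denote the two suprema by $S_z$ and $S_x$; both are finite. Choose $h\in(0,T]$ with $2L\int_0^hk\le1/2$. In \eqref{eq:restart} use the Lipschitz bound on $\Phi$ where $|s-r|\le h$. Elsewhere use the Cauchy--Schwarz inequality and stability, averaged over the seed. This gives
\[
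\|z^{t,x}_s-z^{t,x'}_s\|_2\le S_x+\tfrac12S_z+k(h)\int_t^T\|u^{t,x}_r-u^{t,x'}_r\|_2\,dr\le\big(1+k(h)T\Lambda\big)S_x+\tfrac12S_z .
\]
We may thus take $\Lambda_1=2(1+k(h)T\Lambda)$.
\end{proof}

\subsection{A weight with two time variables}

A weight that depends on one time variable cannot make both the integral over the past and the integral over the future small. This becomes possible if the weight also depends on the restart time. For $a,b>0$ and $w\in(0,1]$, let
\[
W(t,s):=w\,e^{a(T-t)+b(s-t)}+e^{a(T-s)},\qquad0\le t\le s\le T,
\]
so that $1\le W\le2e^{(a+b)T}$. Define
\[
I_-(t,s):=\Big(\kappa\int_t^sk(s-r)W(t,r)^2dr\Big)^{1/2},\qquad I_+(s):=\Big(\kappa\int_s^Tk(r-s)W(s,r)^2dr\Big)^{1/2}.
\]

\begin{lemma}\label{lem:weight}
For every $\chi>0$ there are $a,b,w$, depending only on $\chi,k,T$, such that
\[
I_-(t,s)+I_+(s)\le\chi\,W(t,s),\qquad0\le t\le s\le T .
\]
\end{lemma}

\begin{proof}
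Let $\sigma(a):=(\kappa\int_0^Tk(\tau)e^{-2a\tau}d\tau)^{1/2}$, which tends to $0$ as $a\to\infty$. Since $k$ and $\tau\mapsto e^{-2a\tau}$ are both nonincreasing, the product $(k(\tau)-k(h-\tau))(e^{-2a\tau}-e^{-2a(h-\tau)})$ is nonnegative on $(0,h)$. Integrating it gives
\[
\kappa\int_0^hk(h-\tau)e^{-2a\tau}d\tau\le\sigma(a)^2,\qquad0\le h\le T .
\]
We apply Minkowski's inequality to the two summands of $W$ and obtain
\begin{align*}
I_-(t,s)&\le\sigma(b)\,w\,e^{a(T-t)+b(s-t)}+\sigma(a)e^{a(T-t)}\le\big(\sigma(b)+\sigma(a)/w\big)W(t,s),\\
I_+(s)&\le\kappa we^{bT}e^{a(T-s)}+\sigma(a)e^{a(T-s)}\le\big(\kappa we^{bT}+\sigma(a)\big)W(t,s).
\end{align*}
Choose first $b$ with $\sigma(b)\le\chi/4$, then $w\le1$ with $\kappa we^{bT}\le\chi/4$, and finally $a$ with $\sigma(a)\le w\chi/4$.
\end{proof}

\subsection{The error estimate}

We will use the following elementary bound three times. Let $Y=\sum_{l=1}^{n-1}M^{-(n-l)}\sum_{i\le M^{n-l}}Y_{l,i}$. Suppose that, given a $\sigma$-field $\mathcal H$, the vectors $Y_{l,i}$ of each level $l$ are independent and identically distributed. Then
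\begin{equation}\label{eq:mlmc}
\big\|Y-\E[Y|\mathcal H]\big\|_2\le\sum_{l=1}^{n-1}M^{-(n-l)/2}\|Y_{l,1}\|_2 .
\end{equation}

\begin{proposition}\label{prop:error}
There is a constant $C_M$, depending only on $M,k,T,L,\Lambda$, such that the solution $u$ of \eqref{eq:main} satisfies
\[
\sup_{s\in[0,T]}\|\hat u_n(0,\emptyset;s,\omega)-u_s\|_2\le C_MR\,(3/\sqrt M)^n,\qquad n\ge0 .
\]
\end{proposition}

\begin{proof}
Put $\theta:=2/\sqrt M<1$, and take $W$ from Lemma \ref{lem:weight} with $\chi:=\theta/(6L\Lambda_1)$. Fix a top level $\bar n$ and set
\[
m_n:=\kappa R(\bar n^2-n^2),\qquad A:=R+2L\Lambda_1m_0 .
\]
We prove the following statement by induction on $n=0,\dots,\bar n$.

\medskip
\emph{Let $t\le s$, and let $\mu$ be a ledger at time $t$ that is a Borel function of $\omega^t$ and a seed $\zeta$, with $|\mu|_t\le m_n$. If the scheme is run with random numbers independent of $(\omega,\zeta)$, then}
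\begin{equation}\label{eq:induction}
\|\hat u_n(t,\mu;s,\omega)-u^{t,x_\mu}_s\|_2\le A\,\theta^nW(t,s).
\end{equation}

For $n=0$ the left-hand side is at most $R\le A$. Let $n\ge1$, assume the statement for all smaller levels, and write $x=x_\mu$. By \eqref{eq:mass},
\[
|\nu|_s\le m_n+2(n-1)\kappa R\le m_{n-1}.
\]
Since $m_l$ decreases in $l$, the induction hypothesis applies at all levels $l<n$, both to $(t,\mu)$ and to $(s,\nu)$. The seed $\zeta'$ of $\nu$ consists of $\zeta$ and the random numbers of Step 1. We write $\bar u_l$ for the average of $\hat u_l$ over its own random numbers.

\medskip
\emph{The past.} Fix $r'\in[s,T]$. We have $x_\nu(r')=x_{\mu'}(r')+Y$, where $\mu'$ is the compression of $\mu$, and $Y$ is a sum as in \eqref{eq:mlmc} with $\mathcal H=\sigma(\omega,\zeta)$ and
\[
Y_{l,1}=\one_{\{s-\tau\ge t\}}\frac\kappa{k(\tau)}K(r',s-\tau)\,\Delta_l(t,\mu;s-\tau,\omega).
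\]
For $r<s$ we have $|K(r',r)|\le k(s-r)$. By the induction hypothesis, $\|\Delta_l(t,\mu;r,\omega)\|_2\le2A\theta^{l-1}W(t,r)$. As $\tau$ is independent with density $k/\kappa$, it follows that
\[
\|Y_{l,1}\|_2\le2A\theta^{l-1}I_-(t,s).
\]
Using $M^{-1/2}=\theta/2$ in \eqref{eq:mlmc}, we get $\|Y-\E[Y|\mathcal H]\|_2\le2A\theta^{n-1}I_-(t,s)$. The conditional means telescope:
\[
\E[Y|\mathcal H]=\int_t^sK(r',r)\,\bar u_{n-1}(t,\mu;r,\omega)\,dr .
\]
By Jensen's inequality and the induction hypothesis, the $L^2$ distance from this integral to the integral in \eqref{eq:xs} is at most
\[
A\theta^{n-1}\int_t^sk(s-r)W(t,r)\,dr\le A\theta^{n-1}I_-(t,s).
\]
Adding the compression error \eqref{eq:compress} gives
\[
\sup_{r'\in[s,T]}\|x_\nu(r')-x_s(r')\|_2\le m_0\theta^n+3A\theta^{n-1}I_-(t,s).
\]
From \eqref{eq:flow} and Lemma \ref{lem:sup} we conclude that
\begin{equation}\label{eq:past}
\|z^{s,x_\nu}_s-z^{t,x}_s\|_2\le\Lambda_1\big(m_0\theta^n+3A\theta^{n-1}I_-(t,s)\big).
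\end{equation}

\emph{The future.} The vector $y$ is a sum as in \eqref{eq:mlmc}, now with $\mathcal H=\sigma(\omega,\zeta')$. For a scenario $\omega'$ drawn in Step 2, the pair $(\omega',\zeta')$ has the law of $(\omega,\zeta')$. Moreover $\nu$ is a function of $(\omega^s,\zeta')$, and $(\omega')^s=\omega^s$. Hence $(\omega',\nu)$ has the law of $(\omega,\nu)$, and the induction hypothesis gives
\[
\|\Delta_l(s,\nu;r,\omega')\|_2\le2A\theta^{l-1}W(s,r),\qquad s\le r\le T.
\]
As before, $\|y-\E[y|\mathcal H]\|_2\le2A\theta^{n-1}I_+(s)$. By telescoping and by \eqref{eq:restart},
\[
x_\nu(s)+\E[y|\mathcal H]-z^{s,x_\nu}_s=\int_s^TK(s,r)\,\E_s\big[\bar u_{n-1}(s,\nu;r,\cdot)-u^{s,x_\nu}_r\big]\,dr,
\]
and this has norm at most $A\theta^{n-1}I_+(s)$. Therefore
\begin{equation}\label{eq:future}
\|x_\nu(s)+y-z^{s,x_\nu}_s\|_2\le3A\theta^{n-1}I_+(s).
\end{equation}

\emph{Conclusion.} We combine \eqref{eq:past} and \eqref{eq:future} with the Lipschitz bound on $\Phi$ and Lemma \ref{lem:weight}:
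\begin{align*}
\|\hat u_n(t,\mu;s,\omega)-u^{t,x}_s\|_2&\le L\Lambda_1m_0\theta^n+3L\Lambda_1A\theta^{n-1}\chi\,W(t,s)\\
&\le\tfrac12A\theta^n+\tfrac12A\theta^nW(t,s).
\end{align*}
Since $W\ge1$, this proves \eqref{eq:induction}. For $n=\bar n$, $t=0$ and the empty ledger, the error is at most
\[
2e^{(a+b)T}\big(1+2L\Lambda_1\kappa\bar n^2\big)R\,(2/\sqrt M)^{\bar n}.
\]
The numbers $a,b$ do not depend on $\bar n$, and $\bar n^2(2/3)^{\bar n}$ is bounded. The proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Choose $M>9$ so large that $4M\le(\sqrt M/3)^{2+\delta}$, and put $\theta_1:=3/\sqrt M$. By Proposition \ref{prop:error} and Lemma \ref{lem:cost}, the vector $\hat u_n(0,\emptyset;t,\omega)$ has error at most $C_MR\theta_1^n$ and cost at most $c_0\theta_1^{-n(2+\delta)}$. The smallest $n$ with $C_M\theta_1^n\le\eps$ gives (i).

For (ii), let $Y$ be a sum as in \eqref{eq:mlmc} with $\mathcal H=\sigma(\omega)$ and summands
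\[
Y_{l,i}=\frac{F(r)}{\pi(r)}\,\Delta_l(0,\emptyset;r,\omega'),
\]
each formed from a fresh $r$ with density $\pi$ and a fresh $\omega'=\mathsf S(t,\omega,\xi)$. Its conditional mean is $\int_0^TF(r)\E_t[\bar u_{n-1}(0,\emptyset;r,\cdot)]\,dr$. Since $\omega'$ has law $\P$, Proposition \ref{prop:error} bounds the error of $Y$ by
\[
C_MR\Big(\theta_1^{n-1}+2\sum_{l=1}^{n-1}(\theta_1/3)^{n-l}\theta_1^{l-1}\Big)\le2C_MR\,\theta_1^{n-1}.
\]
The cost is at most a constant times $\sum_{l<n}M^{n-l}(4M)^l\le(4M)^n$. We conclude as in (i).
\end{proof}

\begin{remark}
In Lemma \ref{lem:weight} the number $a$ is exponential in $bT$. Our bound on $C_M$ is therefore doubly exponential in a power of $M$, $T$, $\kappa_0$, $L$ and $\Lambda$. We have not tried to improve it.
\end{remark}

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:nocap}}\label{sec:pf-upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
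Let $z=\bK u^*$, and fix $\delta'>0$ and $\eta\in(0,1/2]$. Below, $C$ denotes constants that depend only on $\delta'$ and the model parameters listed in the theorem.

\emph{Step 1. Decomposition by time scale.} By \eqref{eq:K} and regularity, $|\partial_tK(t,r)|\le C|t-r|^{-1-\beta}$ off the diagonal. Let $\psi(\tau):=\min\{1,(2-2\tau)^+\}$. For $i\ge0$ put $h_i:=2^{1-i}T$, $\rho_i:=h_i^{1-\beta}$, and
\[
K_i(t,r):=K(t,r)\Big(\psi\Big(\frac{|t-r|}{h_i}\Big)-\psi\Big(\frac{|t-r|}{h_{i+1}}\Big)\Big),\qquad z^i_t:=\int_0^TK_i(t,r)\E_t[u^*_r]\,dr .
\]
The kernel $K_i$ vanishes unless $h_i/4\le|t-r|\le h_i$. It is bounded by $C\rho_i/h_i$, and it is Lipschitz in $t$ with constant $C\rho_i/h_i^2$. Let $i_*$ be the first index with $\rho_{i_*}\le\eta$, so that $i_*\le C\log(1/\eta)$. Since $K-\sum_{i<i_*}K_i$ is bounded by $|K|$ and vanishes for $|t-r|>h_{i_*}$,
\begin{equation}\label{eq:tail}
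\Big|z_t-\sum_{i<i_*}z^i_t\Big|\le CR\eta .
\end{equation}

\emph{Step 2. Regularity in time.} Fix $i<i_*$. Let $\ell_i:=h_i(\eta/\rho_i)^2\le h_i$ and $t_j:=(j\ell_i)\wedge T$. For $t\in[t_j,t_{j+1})$,
\[
z^i_t-z^i_{t_j}=\int_0^T\big(K_i(t,r)-K_i(t_j,r)\big)\E_t[u^*_r]\,dr+\int_0^TK_i(t_j,r)\,(\E_t-\E_{t_j})[u^*_r]\,dr .
\]
The first term is at most $CR\rho_i\ell_i/h_i$ in norm. By the Cauchy--Schwarz inequality, the second has mean square at most
\[
C\frac{\rho_i^2}{h_i}\int_0^T\big\|(\E_{t_{j+1}}-\E_{t_j})[u^*_r]\big\|_2^2\,dr .
\]
For each $r$ these martingale increments are orthogonal, so their squared norms sum over $j$ to at most $R^2$. Hence
\begin{equation}\label{eq:timereg}
\sum_j\int_{t_j}^{t_{j+1}}\|z^i_t-z^i_{t_j}\|_2^2\,dt\le CR^2\rho_i^2\Big(\frac{\ell_i^2}{h_i^2}+\frac{\ell_i}{h_i}\Big)\le CR^2\eta^2 .
\end{equation}

\emph{Step 3. The strategy.} We have $|K_i(t_j,\cdot)|\le C\rho_i\pi$, where $\pi$ is the uniform density on $[t_j-h_i,t_j+h_i]\cap[0,T]$. At each date $t_j<T$ we apply Theorem \ref{thm:general}(ii) with accuracy $\eta/\rho_i<1$. This gives an estimate of $z^i_{t_j}$ with error at most $CR\eta$, in at most $C(\rho_i/\eta)^{2+\delta'}$ operations. Let $\hat z^i$ equal this estimate on $[t_j,t_{j+1})$, and let $\hat z:=\sum_{i<i_*}\hat z^i$. By \eqref{eq:tail}, \eqref{eq:timereg} and \eqref{eq:loss-up},
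\begin{equation}\label{eq:totalloss}
J(u^*)-J(\hat u)\le C\|\hat z-z\|_\A^2\le CR^2\eta^2\log^2(1/\eta).
\end{equation}

Scale $i$ has at most $3T/\ell_i$ dates, so the total number of operations is at most
\[
C\sum_{i<i_*}\frac1{h_i}\Big(\frac{\rho_i}\eta\Big)^{4+\delta'}\le C\eta^{-4-\delta'}\sum_{i<i_*}h_i^{3-4\beta}.
\]
If $\beta\le3/4$, each term of the last sum is at most $C$. If $\beta>3/4$, we use $h_i>\eta^{1/(1-\beta)}$, which shows that each term is at most $\eta^{4-1/(1-\beta)}$. In both cases the cost is at most $C\eta^{-2\gamma(\beta)-\delta'}\log(1/\eta)$. Take $\eta=c\,(\eps/R^2)^{1/2+\delta'}$, with $c$ so small that the right-hand side of \eqref{eq:totalloss} is at most $\eps$. The theorem follows by choosing $\delta'$ small in terms of $\delta$ and $\beta$.
\end{proof}

To remove the cap we use the following bound, which is proved in Section \ref{sec:lemmas}.

\begin{lemma}\label{lem:moments}
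Let $G\in\mathcal G_\beta$ and let the friction have a cap. There is a constant $C$ that depends only on $k,T,L$, and not on the cap, such that for all $p\in[2,\infty]$,
\[
\sup_t\|u^*_t\|_p\le C\sup_t\|\alpha_t\|_p .
\]
\end{lemma}

\begin{proof}[Proof of Corollary \ref{cor:nocap}]
Let $u^R$ be the optimizer under the additional constraint $|u|\le R$. Since $c\ge0$ and $c(0)=0$, formula \eqref{eq:J2} gives, for every $u\in\A$,
\begin{equation}\label{eq:trunc}
J(u)\le J(u\one_{\{|u|\le R\}})+\big(\|\alpha\|_\A+2\kappa\|u\|_\A\big)\|u\one_{\{|u|>R\}}\|_\A .
\end{equation}
Hence $\sup J=\lim_{R'\to\infty}J(u^{R'})$. Fix $p>2$. By Lemma \ref{lem:moments}, $\|u^{R'}\|_\A\le C$ and $\|u^{R'}\one_{\{|u^{R'}|>R\}}\|_\A\le C_pR^{1-p/2}$, uniformly in $R'$. Applying \eqref{eq:trunc} to $u^{R'}$ and letting $R'\to\infty$, we obtain $\sup J-J(u^R)\le C_p'R^{1-p/2}$, where we may take $C_p'\ge1$. Choose $R=(2C_p'/\eps)^{2/(p-2)}$ and apply Theorem \ref{thm:upper} with $\eps/2$ and $\delta/2$. For $p$ large, the cost $C(R^2/\eps)^{\gamma(\beta)+\delta/2}$ is $O(\eps^{-\gamma(\beta)-\delta})$.
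\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:pf-lower}

We construct markets in which news arrives often, and the meaning of each item can be learned only by simulation after it has arrived. Equation \eqref{eq:main} now reads $u+L\bK u=L\alpha$, and $K(t,s)\ge g|t-s|^{-\beta}$ for $t\ne s$. The constants $c,C$ depend only on the parameters listed in the theorem.

\paragraph{Step 1. The markets.} Fix integers $B\ge1$, $m\ge2$ and $D\ge1$, and put $h:=T/(2B)$. For $b=0,\dots,B-1$, block $b$ is the interval $[2bh,(2b+2)h)$, and $I_b$ is its second half. The first half is divided into $m$ windows $V_w=[\tau_w,\tau_w+h/m)$, indexed by $w=(b,j)$ with $j=1,\dots,m$.

At each time $\tau_w$ a label $\ell_w$ is revealed. It is uniform on $\{\pm1,\dots,\pm D\}$ and independent of the past. The laws are indexed by tables $\vartheta=(\vartheta_w)_w$ of odd functions from labels to $\{-1,1\}$. Put
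\[
X_w:=\vartheta_w(\ell_w),\qquad S_{b,j}:=m^{-1/2}\sum_{i\le j}X_{(b,i)} .
\]
For each table, the $X_w$ are independent fair signs. At the start of $I_b$ a coin $Y_b\in\{-1,1\}$ is revealed, with conditional mean $\frac12\sin S_{b,m}$ given the past. The price is $P_t:=\sum_bY_b\one_{I_b}(t)$, so $P_T=0$. The observed state $\omega(t)$ consists of $P_t$ and the latest label.

Given $(t,\omega)$, the simulator keeps the path up to time $t$ and holds it constant until the next of the above dates. It reads the earlier labels from $\omega$ at their dates, and draws the remaining labels and coins by the rule just described.

Let $c_m:=\cos(m^{-1/2})$. For $w=(b,j)$ we have $\E[Y_b|\F_{\tau_w}]=\frac12c_m^{m-j}\sin S_{b,j}$. The label $\ell_w$ therefore changes the forecast of $Y_b$ by $X_w\Gamma_w$, where
\[
\Gamma_w:=\tfrac12c_m^{m-j}\sin(m^{-1/2})\cos S_{b,j-1}.
\]
We have $c_m^m\ge(1-\frac1{2m})^m\ge\frac12$ and $\sin(m^{-1/2})\ge\frac12m^{-1/2}$. Moreover
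\[
\E[\cos^2S_{b,j-1}]=\tfrac12\big(1+\cos(2m^{-1/2})^{j-1}\big)\ge\tfrac12,
\]
so $\cos^2S_{b,j-1}\ge1/4$ with probability at least $1/3$. It follows that
\begin{equation}\label{eq:Gamma}
\P\Big(\Gamma_w^2\ge\frac1{256m}\Big)\ge\frac13 .
\end{equation}

\paragraph{Step 2. The response to one item of news.} Let $K_\tau$ be the integral operator with kernel $K$ on $L^2[\tau,T]$. It is self-adjoint and nonnegative. Let $f$ be bounded and put $y:=(\id+LK_\tau)^{-1}f$, so that $\|y\|_{L^2}\le\|f\|_{L^2}$. Take $h_0>0$ with $\kappa':=2\int_0^{h_0}k\le1/(2L)$, and split $K_\tau=K'+K''$ according to whether $|t-s|\le h_0$ or not. Then $K'$ has norm at most $\kappa'$ on both $L^2$ and $L^\infty$, while $\|K''y\|_{L^\infty}\le k(h_0)\sqrt T\|f\|_{L^2}$. The Neumann series for $y=(\id+LK')^{-1}(f-LK''y)$ shows that $y$ is bounded and that
\begin{equation}\label{eq:resolvent}
\|K_\tau y\|_{L^\infty}\le2\kappa'\|f\|_{L^\infty}+2k(h_0)\sqrt T\,\|f\|_{L^2}.
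\end{equation}

Let $\tau$ be the date of a label or of the coin in block $b$. Define $v^\tau:=L(\id+LK_\tau)^{-1}\one_{I_b}$ on $[\tau,T]$, and $v^\tau:=0$ before $\tau$. With $f:=K_\tau\one_{I_b}$ and $y$ as above,
\[
v^\tau=L\one_{I_b}-L^2f+L^3K_\tau y\quad\text{on }[\tau,T].
\]
Here $\|f\|_{L^\infty}\le Ch^{1-\beta}$ and $\|f\|_{L^1}\le2\kappa h$, so $\|f\|_{L^2}\le Ch^{1-\beta/2}$. Between $\tau$ and the start of $I_b$ we have $f\ge gh(2h)^{-\beta}$. Since $\beta>0$, we can make the right-hand side of \eqref{eq:resolvent} smaller than $gh(2h)^{-\beta}/(2L)$ by choosing first $h_0$ and then $h$ small. Thus there is $B_0$, independent of $m$ and $D$, such that for $B\ge B_0$ and every window $w$,
\begin{equation}\label{eq:response}
|v^{\tau_w}(t)|\ge c\,h^{1-\beta}\quad\text{for a.e. }t\in V_w .
\end{equation}

\paragraph{Step 3. The optimal strategy.} For a date $\tau$ in block $b$, let $\Xi_\tau$ be the change in the forecast of $Y_b$ caused by the label or coin revealed at $\tau$. These increments sum over the block to $Y_b$, and $\E_t[\Xi_\tau]=\Xi_\tau\one_{\{\tau\le t\}}$. The function $\alpha^0:=\alpha-P$ is deterministic and bounded. Define
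\[
u^*:=L(\id+LK_0)^{-1}\alpha^0+\sum_\tau\Xi_\tau v^\tau .
\]
Writing $b(\tau)$ for the block of $\tau$, we get
\[
u^*_t+L(\bK u^*)_t=L\alpha^0_t+L\sum_{\tau\le t}\Xi_\tau\one_{I_{b(\tau)}}(t)=L\alpha_t .
\]
So $u^*$ is optimal, by Lemma \ref{lem:verif}. Being bounded, it also solves \eqref{eq:main} with a sufficiently large cap. Lemma \ref{lem:moments} with $p=\infty$ then gives $|u^*|\le R_0$, where $R_0$ does not depend on $B,m,D$ or $\vartheta$. This proves (i), and shows that $u^*$ remains optimal under any cap $R\ge R_0$.

\paragraph{Step 4. What a method can learn in one window.} Fix a method with $N$ scenarios, and draw the table $\vartheta$ uniformly at random. Probabilities now include this draw. Fix a window $w=(b,j)$, and let $N_w$ be the number of calls made during $V_w$. Let $\mathcal H$ be generated by the seed of the method, the observed path up to time $\tau_w$, and all entries of the table except $\vartheta_w(\pm\ell_w)$. Given $\mathcal H$, the variable $X_w$ is a fair sign. The observed path is constant on $V_w$, and by Step 3,
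\begin{equation}\label{eq:two}
u^*_t=u^\circ_t+X_w\Gamma_wv^{\tau_w}(t),\qquad t\in V_w,
\end{equation}
where $u^\circ$ and $\Gamma_w$ are $\mathcal H$-measurable.

Let $\mathcal T$ be the sequence of scenarios received before the end of $V_w$, cut off at the first of the following two events:
\begin{itemize}
\item[(a)] a call made before $\tau_w$ returns a scenario whose label at $w$ is $\pm\ell_w$;
\item[(b)] a call makes the number of calls during $V_w$ exceed $m/3$.
\end{itemize}
The scenario that causes the cut is not recorded, but the fact of the cut is. Call this event $\mathcal C_w$. The scenarios received before $\tau_w$ are independent of $\ell_w$. With Markov's inequality for (b), this gives
\begin{equation}\label{eq:cut}
\P(\mathcal C_w)\le\frac ND+\frac{3\,\E[N_w]}m .
\end{equation}

We compare the laws of $\mathcal T$ given $\mathcal H$ under $X_w=1$ and $X_w=-1$. Given $\mathcal H$ and the previous scenarios, the time and input of the next call before the end of $V_w$ are fixed. The law of the labels in its output does not depend on $X_w$. Given these labels, only the coin of block $b$ can depend on $X_w$, and only if the label at $w$ is $\pm\ell_w$. Because of (a), the calls before $\tau_w$ therefore contribute nothing to the relative entropy. For a call during $V_w$ that draws this coin, the two possible means $y_\pm$ lie in $[-\frac12,\frac12]$ and differ by at most $m^{-1/2}$. Its contribution is at most the $\chi^2$ divergence
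\[
\frac{(y_+-y_-)^2}{1-y_-^2}\le\frac4{3m}.
\]
At most $m/3$ such calls are recorded. By the chain rule the relative entropy is at most $4/9$, and by Pinsker's inequality the total variation distance is at most $1/2$. Hence every sign $\hat X$ determined by $\mathcal H$ and $\mathcal T$ satisfies
\begin{equation}\label{eq:test}
\P(\hat X\ne X_w\,|\,\mathcal H)\ge\tfrac14 .
\end{equation}

Outside $\mathcal C_w$, the strategy $\hat u$ on $V_w$ is determined by $\mathcal H$ and $\mathcal T$. There we let $\hat X$ be the sign for which the right-hand side of \eqref{eq:two} is closer to $\hat u$ in $L^2(V_w)$. We set $\hat X=1$ on $\mathcal C_w$ and in case of a tie. On the event $\{\hat X\ne X_w\}\setminus\mathcal C_w$, the triangle inequality gives
\[
\int_{V_w}|\hat u_t-u^*_t|^2dt\ge\Gamma_w^2\int_{V_w}|v^{\tau_w}(t)|^2dt .
\]
Combining this with \eqref{eq:Gamma}, \eqref{eq:response} and \eqref{eq:test}, we obtain
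\begin{equation}\label{eq:window}
\E\int_{V_w}|\hat u_t-u^*_t|^2dt\ge c\,\frac{h^{2-2\beta}}m\cdot\frac hm\Big(\frac1{12}-\P(\mathcal C_w)\Big).
\end{equation}

\paragraph{Step 5. Conclusion.} Take $D=48N$, and suppose that $B\ge B_0$ and $Bm^2\ge144N$. Since $\sum_wN_w\le N$, the average of \eqref{eq:cut} over the $Bm$ windows is at most $1/24$. We sum \eqref{eq:window} over the windows and apply \eqref{eq:loss-low} under each law. Averaged over the tables, the loss satisfies
\[
J(u^*)-J(\hat u)\ge c\,B^{-(2-2\beta)}m^{-1},
\]
so the same bound holds for at least one table. If $\beta\le3/4$, choose $B=B_0$ and $m=\lceil12\sqrt N\rceil$, which gives a loss of at least $c_*N^{-1/2}$. If $\beta>3/4$, choose $m=2$ and $B=\max\{B_0,36N\}$, which gives a loss of at least $c_*N^{-(2-2\beta)}$. This proves (ii). \qed

\section{Proofs of Lemmas \ref{lem:verif}, \ref{lem:stable} and \ref{lem:moments}}\label{sec:lemmas}

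\begin{proof}[Proof of Lemma \ref{lem:verif}]
By the tower property, $\langle v,\bK u\rangle_\A=\E\iint v_t\cdot K(t,s)u_s\,ds\,dt$. Hence $\bK$ is self-adjoint and nonnegative. Let $H_t(v):=(\alpha_t-z_t)\cdot v-c_t(v)$, which is maximal at $u^*_t$. Since $H_t(u^*_t)\ge H_t(0)=0$, the value $J(u^*)$ is finite. From \eqref{eq:J2},
\[
J(u^*)-J(u)=\E\int_0^T\big(H_t(u^*_t)-H_t(u_t)\big)dt+\tfrac12\langle u-u^*,\bK(u-u^*)\rangle_\A .
\]
Strong concavity gives $H_t(u^*_t)-H_t(u_t)\ge\lambda|u_t-u^*_t|^2$, and \eqref{eq:loss-low} follows. The rate $\hat u_t$ maximizes $H_t(v)+(z_t-\hat z_t)\cdot v$, so
\[
H_t(u^*_t)-H_t(\hat u_t)\le(z_t-\hat z_t)\cdot(\hat u_t-u^*_t)\le L|z_t-\hat z_t|^2 .
\]
The quadratic term is at most $\kappa\|\hat u-u^*\|_\A^2\le\kappa L^2\|\hat z-z\|_\A^2$. This proves \eqref{eq:loss-up}. For randomized strategies, apply both bounds for each value of the random numbers and integrate.
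\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Let $\A_t$ be the analogue of $\A$ on $[t,T]$, and let $\bK_t$ be the operator on $\A_t$ that appears in \eqref{eq:restart}. It is bounded. The tower property and \eqref{eq:nnd} for $K$, applied to paths extended by zero, show that $\langle u,\bK_tu\rangle\ge0$. For two solutions, \eqref{eq:coco} gives
\[
\|u-u'\|^2\le-L\langle u-u',\,x-x'+\bK_t(u-u')\rangle\le L\|u-u'\|\,\|x-x'\|,
\]
which is the required bound.

For existence we use three standard facts about monotone operators on a Hilbert space \cite[Corollaries 20.28, 25.5 and 23.37]{BC}. A continuous monotone map that is defined everywhere is maximal monotone. Its sum with a maximal monotone operator is maximal monotone. A maximal monotone operator that is strongly monotone has a zero.

Define $\mathcal N:\A_t\to\A_t$ by $\mathcal N(y)_s:=\Phi_s(x(s)-y_s)$. This map is Lipschitz, and by \eqref{eq:coco},
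\[
\langle\mathcal Ny-\mathcal Ny',y-y'\rangle\ge L^{-1}\|\mathcal Ny-\mathcal Ny'\|^2 .
\]
Thus $\mathcal N$ is maximal monotone, and its set-valued inverse is maximal monotone and strongly monotone. The same is then true of $\mathcal N^{-1}+\bK_t$. A zero $u$ of this operator satisfies $u=\mathcal N(-\bK_tu)$, which is \eqref{eq:restart}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Write $u=u^*$, $A_p:=\sup_t\|\alpha_t\|_p$ and $f(t):=\|u_t\|_p$. The function $f$ is bounded by the cap. Since $\Phi_s(\alpha_s)=0$, inequality \eqref{eq:coco} gives $|u_s|^2\le L\,u_s\cdot(\alpha_s-z_s)$. We integrate over $[t,T]$ and apply $\E_t$. By the tower property,
\[
\E_t\int_t^Tu_s\cdot z_s\,ds=\E_t\int_t^T\!\!\int_0^Tu_s\cdot K(s,r)u_r\,dr\,ds .
\]
The part with $r\ge t$ is nonnegative. To the part with $r<t$ we apply Schur's test and the Cauchy--Schwarz inequality. This gives
\[
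\Big(\E_t\int_t^T|u_s|^2ds\Big)^{1/2}\le L\Big(\E_t\int_t^T|\alpha_s|^2ds\Big)^{1/2}+2\kappa L\Big(\int_0^t|u_s|^2ds\Big)^{1/2}.
\]
Let $Y_t:=(\E_t\int_0^T|u_s|^2ds)^{1/2}$. By the inequalities of Jensen and Minkowski in $L^{p/2}$,
\[
\|Y_t\|_p\le L\sqrt TA_p+(1+2\kappa L)\Big(\int_0^tf(s)^2ds\Big)^{1/2}.
\]
For $h\in(0,T)$ put $k_h:=(2\int_h^Tk^2)^{1/2}$. We use $|u_t|\le L(|\alpha_t|+|z_t|)$ and split the integral defining $z_t$ at distance $h$ from $t$:
\[
f(t)\le LA_p+L\int_0^T\one_{\{|r-t|\le h\}}k(|t-r|)f(r)\,dr+Lk_h\|Y_t\|_p .
\]
Hence the finite number $f^*:=\sup_te^{-t/h}f(t)$ satisfies
\[
f^*\le\big(L+L^2k_h\sqrt T\big)A_p+\Big(2eL\int_0^hk+L(1+2\kappa L)k_h\sqrt h\Big)f^* .
\]
Since $hk_h^2\le2\kappa hk(h)\to0$ as $h\to0$, we can choose $h$, depending only on $k,T,L$, so that the last bracket is at most $1/2$. The lemma follows.
\end{proof}

\end{document}
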